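# Convexification of Finite-Dimensional Set Orderings and the Number of Objectives It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the values of a set optimization problem can be replaced by convex sets without changing the Hamel–Löhne nonlinear scalarization. Let $\mathbb R^m$ and $\mathbb R^n$, $m,n\ge2$, be ordered by closed convex pointed solid cones, and consider the nonempty compact subsets of a ball of $\mathbb R^m$. We prove that these sets can be mapped to compact convex subsets of $\mathbb R^n$, with the scalarization preserved exactly, if and only if $n\ge 2m$. If the scalarization must keep its sign, but its modulus $t$ may become any number between constant multiples of $t^\beta$ and $t$, where $\beta\ge1$, then the necessary and sufficient condition is $\beta(n-1)>2(m-1)$. In particular, every problem with uniformly bounded compact values has the same minimal and weak minimal solutions as a convex-valued problem with two objectives, obtained by a rule that depends on the problem only through the bound. The sharp condition without convexity is also determined.

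**Keywords** Set-valued optimization · Set relations · Nonlinear scalarization · Convexification · Vectorization

**Mathematics subject classification:** 49J53 · 90C29 · 52A20

## 1 Introduction

Two kinds of scalarization are used in optimization with set orderings. Convex sets can be compared through linear functionals, as in the weighting method of Ha [8] and the vectorization of Jahn [11]. Linear functionals do not distinguish a set from its convex hull, so nonconvex sets are compared through nonlinear mappings. The basic one is due to Hamel and Löhne [9], and a mapping of this type was used by Hernández and Rodríguez-Marín [10] to characterize minimal and weak minimal solutions.

Gutiérrez, Jiménez and Novo [7] proved that these two nonlinear mappings coincide, and that both equal
$$\sup_{y\in A}\ \inf_{z\in M}\ \max_{\lambda}\ \langle\lambda,z-y\rangle ,$$
where $A$ is a reference set and $\lambda$ runs over a base of the polar cone. When $M$ is convex, the infimum and the maximum can be interchanged, and only linear scalarizations remain. At the end of [7] the authors ask how their results are related to vectorization.

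Later work has produced vectorizations that need no convexity. Karaman et al. [12] used pairs of nonlinear scalarizations. Crespi et al. [3] studied set relations given by families of scalar functions. Eichfelder et al. [6] approximated a problem with compact values by multiobjective problems with a growing number of objectives, and found classes of problems for which the approximation is exact.

Here we keep the linear theory and change the sets. Can one rule replace all compact sets in a region of $\mathbb R^m$ by compact convex sets in some $\mathbb R^n$, leaving the Hamel–Löhne scalarization unchanged? If so, how large must $n$ be? We have not found this question in the literature.

For pointed solid cones and $m\ge2$, the least dimension is $2m$, whatever the cones are. In every smaller dimension $n\ge2$ the set orderings can still be preserved, but accuracy is lost. A gap of size $t$ between two sets can be kept above a multiple of $t^\beta$, $\beta\geq1$, precisely when $\beta(n-1)>2(m-1)$. Thus two objectives suffice to reproduce the orderings. This contrasts with vector optimization, since the componentwise order of a cube in $\mathbb R^m$ does not embed in that of $\mathbb R^n$ for $n<m$ (see [4]).

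Section 2 fixes the notation and describes the scalarization by means of Lipschitz functions. In Sect. 3 we state the main theorem and construct the mappings, including one for unbounded sets. In Sect. 4 we prove the lower bounds, which require no continuity of the mapping. Section 5 gives the consequences for minimal solutions and for vectorization.

## 2 Preliminaries

Throughout, $Y=\mathbb R^m$ and $Z=\mathbb R^n$ with $m,n\ge2$, and
$$k:=m-1,\qquad N:=n-1 .$$
The ordering cones $D\subset Y$ and $E\subset Z$ are closed, convex, pointed and solid, and $q\in\operatorname{int}D$, $e\in\operatorname{int}E$ are fixed. Every notion defined for $(Y,D,q)$ is also used for $(Z,E,e)$. We write $D^+(q)$ for the set of linear functionals that are nonnegative on $D$ and equal to $1$ at $q$. The family of nonempty compact subsets of a set $B$ is denoted by $\mathcal K(B)$, and Lebesgue measure by $\operatorname{vol}$.

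A set $M\subset Y$ is $D$-proper if $M+D\ne Y$, and $D$-closed if $M+D$ is closed. It is $D$-compact if each cover of $M$ by sets $U_i+D$, with $U_i$ open, has a finite subcover. Compact sets are $D$-compact, and $D$-compact sets are $D$-closed (see [14]). For nonempty sets $A,M\subset Y$ and $K\in\{D,\operatorname{int}D\}$, put
$$M\precsim_K A\iff A\subset M+K,\qquad \Phi_A(M):=\inf\{t\in\mathbb R: A+tq\subset M+D\}.$$
These are the lower set orderings and the Hamel–Löhne scalarization, written $\precsim^l_K$ and $\Phi^{l,D}_{q,A}$ in [7].

Given a nonempty set $S$ and a mapping $F:S\to 2^Y\setminus\{\emptyset\}$, we consider the problem
$$\operatorname{Min}\{F(x):x\in S\}.\tag{P}$$
A point $x_0\in S$ is a minimal solution if, for all $x\in S$, $F(x)\precsim_DF(x_0)$ implies $F(x_0)\precsim_DF(x)$. Weak minimal solutions are defined in the same way with $\operatorname{int}D$. The two solution sets are denoted by $\mathrm M(F,S)$ and $\mathrm{WM}(F,S)$.

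The Gerstewitz functional $s_q(y):=\inf\{t:y\in tq-D\}$ is sublinear and satisfies $s_q(y+tq)=s_q(y)+t$. It is nonpositive exactly on $-D$ and negative exactly on $-\operatorname{int}D$. Since $D$ is pointed, some hyperplane meets $D$ only at $0$, and $s_q$ is positive on this hyperplane away from $0$. We may therefore choose linear coordinates and $\kappa\in(0,1]$ such that $Y=\mathbb R^k\times\mathbb R$, $q=(0,1)$ and
$$s_q(p,h)=g(p)+h,\qquad \kappa|p|\le g(p)\le\kappa^{-1}|p| .\tag{1}$$
We choose such coordinates in $Z=\mathbb R^N\times\mathbb R$ too, with the same $\kappa$. Then
$$(a,1)\in E^+(e)\quad\text{whenever } |a|\le\kappa .\tag{2}$$

For a nonempty set $M\subset Y$, define
$$f_M(p):=\inf\{h'+g(p'-p):(p',h')\in M\},\qquad p\in\mathbb R^k .$$
The next lemma restates known facts in these coordinates (compare [7, Lemma 2.4 and Theorems 3.5, 3.8 and 3.10]).

**Lemma 2.1** *Let $A,M\subset Y$ be nonempty.*

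*(a) We have $f_M(p)\le f_M(p')+g(p'-p)$ and $M+\operatorname{int}D=\{(p,h):h>f_M(p)\}$. If $M$ is $D$-proper, then $f_M$ is finite and $\kappa^{-1}$-Lipschitz, and it is convex when $M$ is convex.*

*(b) We have $\Phi_A(M)=\sup\{f_M(p)-h:(p,h)\in A\}$. If both sets are $D$-proper, then $\Phi_A(M)=\sup_p(f_M(p)-f_A(p))$. If moreover $A$ is compact, this supremum is attained in the projection of $A$ on $\mathbb R^k$.*

*(c) If $M\precsim_DA$, then $\Phi_A(M)\le0$, and the converse holds when $M$ is $D$-closed. If $\Phi_A(M)<0$, then $M\precsim_{\operatorname{int}D}A$, and the converse holds when $A$ is $D$-compact.*

*Proof* By (1), $(p,h)\in(p',h')+D$ if and only if $h\ge h'+g(p'-p)$, and strict inequality corresponds to $\operatorname{int}D$. This and the sublinearity of $g$ give (a).

The set $M+D$ lies between the strict epigraph and the epigraph of $f_M$, which gives the first formula in (b). For $(p',h')\in A$ and $p\in\mathbb R^k$ we have
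$$f_M(p)-h'-g(p'-p)\le f_M(p')-h'\le f_M(p')-f_A(p'),$$
and the rest of (b) follows.

The direct implications in (c) are clear. If $M$ is $D$-closed, then $M+D$ is the epigraph of $f_M$, so (b) gives the first converse. If $A\subset M+\operatorname{int}D$ is $D$-compact, then the nested sets $M+tq+\operatorname{int}D$, $t>0$, cover $A$, and one of them contains $A$. This gives the second converse. □

## 3 Transfer Processes

We now consider mappings that are monotone and order representing, in the spirit of [7, Definition 3.1], at all sets simultaneously. Their values are sets instead of numbers. From now on, $B\subset Y$ is a compact set with nonempty interior.

**Definition 3.1** Let $\beta\ge1$. A mapping $T:\mathcal K(B)\to\mathcal K(Z)$ is a *transfer of exponent $\beta$* if there are $c,C>0$ such that, for all $A,M\in\mathcal K(B)$, the numbers $\Phi_A(M)$ and $\Phi_{TA}(TM)$ have the same sign and
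$$c\,|\Phi_A(M)|^\beta\le|\Phi_{TA}(TM)|\le C\,|\Phi_A(M)| .\tag{3}$$
The transfer is *exact* if $\Phi_{TA}(TM)=\Phi_A(M)$ for all $A,M$. It is *convex* if all the sets $TM$ are convex.

By Lemma 2.1(c), every transfer satisfies
$$M\precsim_DA\iff TM\precsim_ETA,\qquad M\precsim_{\operatorname{int}D}A\iff TM\precsim_{\operatorname{int}E}TA .\tag{4}$$

**Theorem 3.2** *Let $\beta\ge1$.*

*(a) A convex transfer of exponent $\beta$ exists if and only if $\beta(n-1)>2(m-1)$.*

*(b) An exact convex transfer exists if and only if $n\ge2m$.*

*(c) A transfer of exponent $\beta$ exists if and only if $n\ge m$ or $\beta(n-1)>m-1$.*

*Whenever one of these transfers exists, it can be chosen Lipschitz for the Hausdorff distance.*

Existence is proved in this section, and necessity in Sect. 4. We treat the convex and general cases together by means of a parameter $\gamma$, equal to $2$ in the convex case and to $1$ in the general case. For an integer $b\ge3$, let
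$$\Sigma_b:=\Big\{\sum_{i\ge1}a_ib^{-i}:a_i\in\{0,1\}\Big\}.$$

**Lemma 3.3** *Suppose that $\beta N>\gamma k$. Let $P\subset\mathbb R^k$ be a compact cube and $U\subset\mathbb R^N$ a ball. There exist $b\ge3$, a compact set $W\subset U$, a surjection $(\pi,\tau):W\to P\times\Sigma_b$ and $L_0>0$ such that*
$$\big(|\pi(w)-\pi(w')|+|\tau(w)-\tau(w')|\big)^\beta\le L_0|w-w'|^\gamma,\qquad\forall\,w,w'\in W .$$

*Proof* After rescaling, it is enough to take $P=[0,1]^k$ and to find $W\subset[0,1]^N$. Let $r:=\lfloor b^{\beta/\gamma}\rfloor$. For large $b$ we have $(r-1)^N\ge2b^k$, so there is an injection
$$\iota:\{0,\dots,b-1\}^k\times\{0,1\}\to\{0,\dots,r-2\}^N .$$
To each sequence $(d_i)_{i\geq1}$ in the domain of $\iota$ we associate
$$w=\sum_i\iota(d_i)r^{-i},\qquad(\pi(w),\tau(w))=\sum_id_ib^{-i}.$$
The points $w$ form a compact set $W$, and the second sum takes all values in $P\times\Sigma_b$. If two sequences first differ at index $j$, then
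$$|w-w'|\ge r^{-j}-\sum_{i>j}(r-2)r^{-i}=\frac{r^{-j}}{r-1}.$$
In particular, $(\pi,\tau)$ is well defined. The corresponding values of $(\pi,\tau)$ differ by at most $b^{1-j}$ in each coordinate. As $b^{-j\beta}\le r^{-j\gamma}$, the estimate follows. □

**Lemma 3.4** *Let $b\ge3$, $\beta\ge1$ and $R>0$. There exist a set $G\subset\mathbb R$ with $G+\Sigma_b=\mathbb R$, a function $\theta:\mathbb R\to\mathbb R$ and $c>0$ such that, for all $t\in\mathbb R$,*
$$\theta(t)\ge\theta(\sigma)-|t-\sigma|^\beta\quad(\sigma\in G),\tag{5}$$
$$c\,\varepsilon^\beta\le\theta(t+\varepsilon)-\theta(t)\le\varepsilon\quad(0\le\varepsilon\le R).\tag{6}$$
*For $\beta=1$ one can take $G=\mathbb R$, $\theta(t)=t$ and $c=1$.*

*Proof* The last statement is clear. For $\beta>1$, define
$$G:=\mathbb Z+\Big\{\sum_{i\ge1}\sigma_ib^{-i}:\sigma_i\in\{0,\dots,b-2\}\Big\},\qquad\theta(t):=\int_0^t\operatorname{dist}(s,G)^{\beta-1}\,ds .$$
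Each digit in base $b$ is the sum of an element of $\{0,\dots,b-2\}$ and an element of $\{0,1\}$, so $G+\Sigma_b=\mathbb R$. Since $\operatorname{dist}(s,G)\le\min\{1,|s-\sigma|\}$ for $\sigma\in G$, we obtain (5) and the upper bound in (6).

For $j\ge0$ and $\sigma\in G$, the fractional part of $b^j\sigma$ is at most $(b-2)/(b-1)<1-1/b$. Hence each interval $[ib^{-j},(i+1)b^{-j}]$, $i\in\mathbb Z$, contains an open interval of length $b^{-j-1}$ disjoint from $G$. Every interval of length $\varepsilon\in(0,1]$ therefore contains such a gap of length at least $\varepsilon/(2b^2)$. Integration over this gap gives the lower bound in (6) for $\varepsilon\le1$. Since $\theta$ is increasing, the bound extends to $\varepsilon\le R$ with a smaller $c$. □

*Proof of existence in Theorem 3.2* Let $P$ be a compact cube containing the projection of $B$, and let $R$ bound $|\Phi_A(M)|$ for $A,M\in\mathcal K(B)$. If $\beta N>\gamma k$, take $W,\pi,\tau,G,\theta$ from Lemmas 3.3 and 3.4, with $W\subset\{|w|\le\kappa\}$. The only remaining case is $\gamma=\beta=1$, $N=k$. There we take $W=P$, $\pi(w)=w$, $\tau=0$, $G=\mathbb R$ and $\theta(t)=t$.

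For $M\in\mathcal K(B)$, put $x_M(w):=f_M(\pi(w))-\tau(w)$. By Lemma 2.1(a), there is $L>0$, independent of $M$, such that
$$|x_M(w)-x_M(w')|^\beta\le L|w-w'|^\gamma .\tag{7}$$
For $w\in W$, define a point $z(w)\in Z$ and a function $\ell_w:Z\to\mathbb R$ by
$$\begin{aligned}
z(w)&:=(-2Lw,\,L|w|^2),&\ell_w(z)&:=\langle(w,1),z-z(w)\rangle&&\text{if }\gamma=2,\\
z(w)&:=(Lw/\kappa,\,0),&\ell_w(z)&:=s_e(z-z(w))&&\text{if }\gamma=1 .
\end{aligned}$$
By (1) and (2), in both cases $\ell_w$ is nondecreasing with respect to $E$ and
$$\ell_w(z+te)=\ell_w(z)+t,\qquad\ell_w(z(w))=0,\qquad\ell_w(z(w'))\ge L|w-w'|^\gamma .\tag{8}$$
Let
$$T_0M:=\{z(w)+\theta(x_M(w))e:w\in W\}.$$
We take $TM:=T_0M$ if $\gamma=1$, and $TM:=\operatorname{conv}T_0M$ if $\gamma=2$. These sets are compact. The mapping $M\mapsto f_M$ is Lipschitz from the Hausdorff distance to the supremum distance, and $\theta$ is Lipschitz. Hence $T$ is Lipschitz.

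Fix $A,M\in\mathcal K(B)$ and let $\delta:=\Phi_A(M)$. Put $(\omega_-,\omega_+):=(c\delta^\beta,\delta)$ if $\delta\ge0$, and $(\omega_-,\omega_+):=(\delta,-c|\delta|^\beta)$ if $\delta<0$. By (6),
$$\omega_-\le\theta(t+\delta)-\theta(t)\le\omega_+,\qquad\forall\,t\in\mathbb R .\tag{9}$$
We claim that $\omega_-\le\Phi_{TA}(TM)\le\omega_+$. This shows that $T$ is a transfer of exponent $\beta$, and that it is exact when $\beta=1$.

By Lemma 2.1(b), $x_M\le x_A+\delta$, and so $\theta\circ x_M\le\theta\circ x_A+\omega_+$. Thus $T_0A+\omega_+e\subset T_0M+E$. Taking convex hulls if $\gamma=2$, we get $\Phi_{TA}(TM)\le\omega_+$.

For the other bound, choose $p\in P$ with $f_M(p)-f_A(p)=\delta$. By the choice of $(\pi,\tau)$ and $G$, there is $w\in W$ such that $\pi(w)=p$ and $\sigma:=x_A(w)\in G$. Then $x_M(w)-\delta=\sigma$. By (9), (5) and (7), for all $w'\in W$,
$$\theta(x_M(w'))\ge\theta(x_M(w')-\delta)+\omega_-\ge\theta(\sigma)-L|w-w'|^\gamma+\omega_- .$$
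By (8), $\ell_w\ge\theta(\sigma)+\omega_-$ on $T_0M$. The same holds on $TM+E$, because $\ell_w$ is nondecreasing, and affine if $\gamma=2$. On the other hand, $\ell_w$ takes the value $\theta(\sigma)$ at the point $z(w)+\theta(\sigma)e$ of $TA$. Hence $TA+te\subset TM+E$ forces $t\ge\omega_-$, and the claim is proved. □

If unbounded convex sets are allowed as images, the exact construction extends to all nonempty sets, in the same dimension.

**Theorem 3.5** *Let $n\ge2m$. There is a mapping $T$ from the nonempty subsets of $Y$ to the nonempty closed convex subsets of $Z$ such that, for all nonempty $A,M\subset Y$,*
$$\Phi_{TA}(TM)=\Phi_A(M),\qquad TM\precsim_{\operatorname{int}E}TA\ \Rightarrow\ M\precsim_{\operatorname{int}D}A .$$
*In particular, (4) holds for all nonempty $D$-compact sets $A,M$.*

*Proof* We first construct $\lambda:\mathbb R^k\to E^+(e)$ and $z:\mathbb R^k\to Z$ such that
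$$\langle\lambda(p),z(p')-z(p)\rangle\ge g(p'-p),\qquad\forall\,p,p'\in\mathbb R^k .\tag{10}$$
Partition $\mathbb R^k$ into half-open cubes $P_1,P_2,\dots$. Choose closed balls $U_1,U_2,\dots$ in $\{a\in\mathbb R^N:|a|\le\kappa\}$ whose projections on the first axis are disjoint and ordered from left to right.

Apply Lemma 3.3 to $\operatorname{cl}P_j$ and $U_j$, with $\beta=1$ and $\gamma=2$. For $p\in P_j$, choose $w$ with $\pi(w)=p$, and put $\lambda(p):=(w,1)$ and $z(p):=(-2L_jw,L_j|w|^2)$. For $p,p'\in P_j$ the left side of (10) is $L_j|w-w'|^2$. Thus (10) holds within $P_j$ if $L_j$ is large.

We now modify $z$ on $P_2,P_3,\dots$ in turn. By the position of the balls, there is $d_j\in Z$ such that $\langle\lambda(p),d_j\rangle\ge1$ on $P_1\cup\dots\cup P_{j-1}$ and $\langle\lambda(p),d_j\rangle\le-1$ on $P_j$. Add $R_jd_j$ to $z$ on $P_j$, where $R_j>0$. This leaves (10) unchanged within $P_j$. If one of $p,p'$ lies in $P_j$ and the other in an earlier cube, it increases the left side by at least $R_j$. Both sides were bounded on these pairs, so a large $R_j$ gives (10) for them. This proves (10).

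Define
$$\Lambda(p,h):=z(p)+he,\qquad TM:=\operatorname{cl}\operatorname{conv}\big(\Lambda(M+D)+E\big).$$
If $A+tq\subset M+D$, then $TA+te\subset TM$. Hence $\Phi_{TA}(TM)\le\Phi_A(M)$.

By (10) and Lemma 2.1(a), the affine function $\langle\lambda(p),\cdot-z(p)\rangle$ is at least $f_M(p)$ on $\Lambda(M+D)$, and therefore on $TM+E$. If $(p,h)\in A$, it takes the value $h$ at $\Lambda(p,h)\in TA$. Thus $TA+te\subset TM+E$ implies $h+t\ge f_M(p)$ on $A$, and Lemma 2.1(b) gives $\Phi_A(M)\le\Phi_{TA}(TM)$. Likewise, $TA\subset TM+\operatorname{int}E$ implies $h>f_M(p)$ on $A$, that is, $M\precsim_{\operatorname{int}D}A$. The last assertion follows from Lemma 2.1(c). □

**Remark 3.6** (a) Lifting points to a paraboloid, so that squared distances become affine, is a classical device (see [5]). Codings like that of Lemma 3.3 are familiar from counterexamples to the Morse–Sard theorem, beginning with Whitney [19]. Lemma 3.4 allows us to code only $P\times\Sigma_b$, whose dimension is close to $m-1$. Coding a full $m$-dimensional region would not give the sharp exponent.

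(b) In Theorem 3.2(a) and (b), one mapping can handle the lower and the upper set orderings together. The upper scalarization is the negative of the lower one for $(-D,-q)$; see [7, (2)]. Let $T$ and $T'$ be the convex transfers constructed for $(D,q,E,e)$ and $(-D,-q,-E,-e)$. Their values are uniformly bounded. Hence, for large $t$, the sets $\widehat TM:=\operatorname{conv}(TM\cup(T'M+te))$ satisfy
$$\widehat TM+E=TM+E,\qquad\widehat TM-E=T'M+te-E,\qquad\forall\,M\in\mathcal K(B).$$
So $\widehat T$ is a transfer for both orderings, and it is exact for both if $T$ and $T'$ are exact.

## 4 Lower Bounds on the Number of Objectives

The necessity statements in Theorem 3.2 hold under weaker hypotheses. The values of $T$ may be noncompact, and the upper bound in (3) is not needed.

**Theorem 4.1** *Let $T$ map $\mathcal K(B)$ to the nonempty subsets of $Z$. Suppose that there are $\beta\ge1$ and $c>0$ such that, for all $A,M\in\mathcal K(B)$,*
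$$\Phi_A(M)\le0\ \Rightarrow\ \Phi_{TA}(TM)\le-c|\Phi_A(M)|^\beta,\tag{11}$$
$$TM\precsim_{\operatorname{int}E}TA\ \Rightarrow\ M\precsim_{\operatorname{int}D}A .\tag{12}$$
*Then $n\ge m$ or $\beta(n-1)>m-1$. If all the sets $TM$ are convex, then $\beta(n-1)>2(m-1)$.*

Every transfer of exponent $\beta$ satisfies (11) and (12), and an exact transfer has exponent $1$. Thus Theorem 4.1 completes the proof of Theorem 3.2.

Fix a small compact box $Q=P\times I\subset\operatorname{int}B$ with nonempty interior, such that $y-s_q(y-y')q\in B$ for all $y,y'\in Q$. The next lemma attaches to each $y\in Q$ a point $w(y)\in\mathbb R^N$, at which the image of a set $M$ records that the boundary of $M+D$ passes through $y$.

**Lemma 4.2** *Assume (11) and (12). Let $\gamma=1$, or let $\gamma=2$ and all the sets $TM$ be convex. There exist a Borel mapping $w:Q\to\mathbb R^N$, a function $V:\mathbb R^N\times I\to\mathbb R$ and $C_1>0$ with the following properties. Here $y=(p,h)$ and $y'=(p',h')$ are points of $Q$, $w=w(y)$, $w'=w(y')$ and $u\in\mathbb R^N$.*

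*(a) $V(u,t')-V(u,t)\ge c(t'-t)^\beta$ for all $t\le t'$ in $I$.*

*(b) $|p-p'|\le C_1\big(|h-h'|+|w-w'|^{\gamma/\beta}\big)$.*

*(c) If $h<t<t'<h'$ and $\kappa|p-p'|>h'-h$, then*
$$V(u,t')-V(u,t)\le C_1\big(|w-w'|^\gamma+|w'-u|^\gamma\big).$$

*Proof* *Step 1: regularization.* For $M\in\mathcal K(B)$ we have $\Phi_M(M)=0$, so $M\precsim_{\operatorname{int}D}M$ fails. By (12), $TM$ is $E$-proper, and hence $f_{TM}$ is finite and Lipschitz. If $\gamma=1$, let $v_M:=f_{TM}$. If $\gamma=2$, let $v_M$ be the Moreau envelope [15] of the convex function $f_{TM}$:
$$v_M(u):=\min_{\xi\in\mathbb R^N}\big\{f_{TM}(\xi)+\tfrac12|\xi-u|^2\big\}.$$

Suppose that $M\precsim_DA$, and let $d:=v_A-v_M$. By (11) and Lemma 2.1(b), $f_{TA}\ge f_{TM}+c|\Phi_A(M)|^\beta$. Therefore
$$d\ge c|\Phi_A(M)|^\beta\ge0 .\tag{13}$$
Moreover, with $C_0:=2/\kappa$,
$$d(u')\le2d(u)+C_0|u-u'|^\gamma,\qquad\forall\,u,u'\in\mathbb R^N .\tag{14}$$
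For $\gamma=1$ this follows from Lemma 2.1(a). For $\gamma=2$, the function $v_M$ is convex and $v_A-\frac12|\cdot|^2$ is concave. Hence $d(u+x)+d(u-x)-2d(u)\le|x|^2$, and (14) follows because $d(u-x)\ge0$.

*Step 2: choice of $w(y)$.* For $y\in Q$, let $M_y:=B\setminus(y-\operatorname{int}D)$. This compact set contains $y$, and $y\notin M_y+\operatorname{int}D$. By (12), some point $(\xi,\zeta)\in T\{y\}$ lies outside $TM_y+\operatorname{int}E$. Consequently,
$$\zeta\le f_{TM_y}(\xi)\le f_{T\{y\}}(\xi)\le\zeta .$$
If $\gamma=1$, put $w(y):=\xi$. If $\gamma=2$, put $w(y):=\xi+a$, where $a$ is a subgradient of $f_{TM_y}$ at $\xi$. In this case the minimum defining $v_{M_y}(w(y))$ is attained at $\xi$, so
$$v_{M_y}(w(y))=\zeta+\tfrac12|a|^2\ge v_{\{y\}}(w(y)).$$
In both cases, in view of (13), $v_{M_y}$ and $v_{\{y\}}$ agree at $w(y)$.

If $M\in\mathcal K(B)$ and $\Phi_{\{y\}}(M)=0$, then $M\subset M_y$ and $y\in M+D$. Thus $M_y\precsim_DM\precsim_D\{y\}$, and (13) gives
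$$\Phi_{\{y\}}(M)=0\ \Rightarrow\ v_M(w(y))=v_{\{y\}}(w(y)).\tag{15}$$

*Step 3: the estimates.* Let $H_h:=P\times\{h\}$ and $V(u,h):=v_{H_h}(u)$. Since $\Phi_{H_{t'}}(H_t)=t-t'$, part (a) follows from (13).

Let $y,y'\in Q$, and suppose that
$$\varepsilon:=s_q(y-y')=g(p-p')+h-h'\ge0 .$$
The mapping $\Phi_{\{y'\}}$ vanishes at both $\{y-\varepsilon q\}$ and $H_{h'}$. By (13) and (15),
$$v_{\{y\}}(w')\ge v_{\{y-\varepsilon q\}}(w')+c\varepsilon^\beta=V(w',h')+c\varepsilon^\beta .$$
Also, $H_h\precsim_D\{y\}$, and $v_{\{y\}}-V(\cdot,h)$ vanishes at $w$ by (15). So (14) gives $v_{\{y\}}(w')\le V(w',h)+C_0|w-w'|^\gamma$. Combining the two inequalities, we obtain
$$V(w',h')-V(w',h)+c\varepsilon^\beta\le C_0|w-w'|^\gamma .\tag{16}$$

To prove (b), label the points so that $h\le h'$. Then $\kappa|p-p'|\le h'-h+\varepsilon$. Either $\varepsilon<0$, or $c\varepsilon^\beta\le C_0|w-w'|^\gamma$ by (16) and (a). This gives (b).

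Under the hypotheses of (c) we have $\varepsilon>0$. By (16) and (a), $V(w',t')-V(w',t)\le C_0|w-w'|^\gamma$. Applying (14) to $H_t\precsim_DH_{t'}$ gives (c).

*Step 4: measurability.* The hypotheses in (c) are strict inequalities, and the conclusions of (b) and (c) pass to limits in $(y,w,y',w')$. Hence (b) and (c) hold for all pairs $(y,w)$, $(y',w')$ in the closure of the graph of $w$. This closure is the graph of a Borel measurable set-valued mapping with nonempty closed values. It has a Borel selection by the Kuratowski–Ryll-Nardzewski theorem (see [17, Chap. 14]), and we replace $w$ by this selection. □

*Proof of Theorem 4.1* Suppose that one of the conclusions fails. Then $\beta N\le\gamma k$, where either $\gamma=1$ and $N<k$, or $\gamma=2$ and the sets $TM$ are convex. Since $|\Phi_A(M)|$ is bounded on $\mathcal K(B)$, condition (11) persists, with another constant, when $\beta$ is increased. So we may assume that $\beta N=\gamma k$. Then either $\beta>1$, or $\beta=1$, $\gamma=2$ and $N=2k$. Put $\alpha:=\beta/\gamma=k/N$.

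Take $w$ and $V$ from Lemma 4.2, and let $\mu$ be the image of Lebesgue measure on $Q$ under $(p,h)\mapsto(w(p,h),h)$. Let $U\subset\mathbb R^N$ be a cube of side $r$. By Lemma 4.2(b), for each $h$ the set $\{p:w(p,h)\in U\}$ has diameter at most $C_1(\sqrt N r)^{N/k}$. By Fubini's theorem, $\mu(U\times J)$ is at most a fixed multiple of $\operatorname{vol}(U\times J)$, for every interval $J$. Hence $\mu$ has a density $\rho$, which is positive on a set of positive measure.

The Lebesgue differentiation theorem holds for the dilations $\Delta_\eta(u,h):=(\eta^\alpha u,\eta h)$. That is, at almost every point, the mean deviation of $\rho$ from its value at that point, over the translate of $\Delta_\eta([-1,1]^{N+1})$ centered there, tends to $0$ as $\eta\downarrow0$ (see [18, Chap. I]). Choose such a point $(w_0,h_0)$ with $\rho_0:=\rho(w_0,h_0)>0$. The determinant of $\Delta_\eta$ is $\eta^{\alpha N+1}=\eta^m$, so
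$$\lim_{\eta\downarrow0}\eta^{-m}\mu\big((w_0,h_0)+\Delta_\eta X\big)=\rho_0\operatorname{vol}(X)\tag{17}$$
for every bounded Borel set $X\subset\mathbb R^{N+1}$.

*Case 1: $\beta>1$.* Let $\nu$ be the volume of a ball of radius $3/\kappa$ in $\mathbb R^k$. Fix $R$ so large that a ball of radius $R$ in $\mathbb R^N$ has volume greater than $\nu/\rho_0$. Given an integer $j\ge1$, consider the sets
$$Q_i:=\{(p,h)\in Q:\ |w(p,h)-w_0|\le R\eta^\alpha,\ \ i\eta<h-h_0<(i+1)\eta\},\qquad i=-1,\dots,j .$$
By (17), for small $\eta$ all of them have volume greater than $\nu\eta^m$.

Let $0\le i<j$ and choose $(p',h')\in Q_{i+1}$. The points $(p,h)\in Q_{i-1}$ with $\kappa|p-p'|\le3\eta$ form a set of volume at most $\nu\eta^m$. Hence some $(p,h)\in Q_{i-1}$ satisfies $\kappa|p-p'|>3\eta>h'-h$. By Lemma 4.2(c),
$$V(w_0,h_0+(i+1)\eta)-V(w_0,h_0+i\eta)\le5C_1R^\gamma\eta^\beta .$$
Summing over $i$ and using Lemma 4.2(a), we get $c(j\eta)^\beta\le5C_1R^\gamma j\eta^\beta$. Since $R$ does not depend on $j$ and $\beta>1$, this is false for large $j$.

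*Case 2: $\beta=1$, $\gamma=2$, $N=2k$.* Now $\alpha=1/2$. Given $j\ge1$, consider the disjoint sets
$$Q_a:=\{(p,h)\in Q:\ w(p,h)\in w_0+\sqrt\eta\,(a+[0,1)^N),\ \ 0<h-h_0<\eta\},\qquad a\in\{0,\dots,j-1\}^N .$$
By (17), for small $\eta$ they are all nonempty, and their union has volume $(\rho_0j^{2k}+o(1))\eta^m$.

If $a$ and $a'$ are equal or adjacent in the grid, Lemma 4.2(b) shows that $|p-p'|\le C_1(1+4N)\eta$ for all $(p,h)\in Q_a$ and $(p',h')\in Q_{a'}$. Any two indices are joined by at most $Nj$ such steps. Hence the projection of $\bigcup_aQ_a$ on $\mathbb R^k$ has diameter at most $C_2j\eta$, where $C_2:=C_1N(1+4N)$. The volume of the union is therefore at most $(C_2j)^k\eta^m$. Letting $\eta\downarrow0$ gives $\rho_0j^{2k}\le(C_2j)^k$, which is false for large $j$. □

**Remark 4.3** (a) The critical exponents are those suggested by the metric entropy of Lipschitz functions [13] and of convex sets [2]. At the critical values the entropies have the same order, so comparing them does not exclude $n=2m-1$ in Theorem 3.2(b). The chaining in Case 2 adapts the density argument used by Norton [16] and Bates [1] in sharp forms of the Morse–Sard theorem.

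(b) Condition (12) cannot be omitted. Let $Z=\mathbb R^3$, $E=\{(\xi,\zeta):\zeta\ge|\xi|\}$ and $e=(0,1)$. As in the Banach–Mazur embedding, take a continuous mapping $\pi$ of the unit circle onto a cube containing the projection of $B$. Define
$$TM:=\{(\xi,\zeta):\ \zeta+\langle a,\xi\rangle\ge f_M(\pi(a))\ \text{ for all }|a|=1\}.$$
For $|a|=1$ and $\delta>0$, the point $(-ta,\ t+f_M(\pi(a))+\delta)$ belongs to $TM$ when $t$ is large. So the infimum of the functional $(a,1)$ on $TM$ is $f_M(\pi(a))$. By Lemma 2.1(b), $\Phi_{TA}(TM)=\Phi_A(M)$ for all $A,M\in\mathcal K(B)$.

The sets $TM$ are closed, convex and contained in a translate of $E$. Since $3<2m$, Theorem 4.1 shows that (12) fails. This is an instance of the phenomenon observed in [7, Remark 4.5(b)]: for cone closed and cone bounded sets, the scalarization does not determine the strict ordering.

## 5 Minimality Conditions Through Linear Scalarization

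For $\varepsilon\ge0$, let $\mathrm{WM}_\varepsilon(F,S)$ be the set of points $x_0\in S$ such that $\Phi_{F(x_0)}(F(x))\ge-\varepsilon$ for all $x\in S$. For compact values, these are the $\varepsilon$-weakly minimal solutions of [6].

**Corollary 5.1** *(a) Let $T$ be a transfer of exponent $\beta$, with constants $c,C$. For every $F:S\to\mathcal K(B)$ and $\varepsilon\ge0$,*
$$\mathrm M(F,S)=\mathrm M(T\circ F,S),\qquad\mathrm{WM}(F,S)=\mathrm{WM}(T\circ F,S),\tag{18}$$
$$\mathrm{WM}_{c\varepsilon^\beta}(T\circ F,S)\subset\mathrm{WM}_\varepsilon(F,S)\subset\mathrm{WM}_{C\varepsilon}(T\circ F,S).$$
*For each $\beta>2(m-1)$, one can choose $T$ with convex values in $\mathbb R^2$, ordered by $\mathbb R^2_+$.*

*(b) The mapping $T$ of Theorem 3.5 satisfies (18) for every $F$ with $D$-compact values.*

*Proof* The equalities follow from (4). The inclusions follow from (3) and the preservation of signs. The last assertion in (a) is Theorem 3.2(a) with $n=2$. □

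**Corollary 5.2** *Let $T$ be an exact convex transfer, for instance into $\mathbb R^{2m}$ ordered by $\mathbb R^{2m}_+$. For $F:S\to\mathcal K(B)$, define*
$$\psi_x(\lambda):=\min\{\langle\lambda,z\rangle:z\in T(F(x))\},\qquad x\in S,\ \lambda\in E^+(e).$$
*Then*
$$\Phi_{F(x_0)}(F(x))=\max_{\lambda\in E^+(e)}\big(\psi_x(\lambda)-\psi_{x_0}(\lambda)\big),\qquad\forall\,x,x_0\in S .\tag{19}$$
*The minimal and weak minimal solutions of (P) are, respectively, the efficient and weakly efficient solutions of the vector problem with objective $x\mapsto\psi_x$, in the space of continuous functions on $E^+(e)$ with the pointwise order.*

*Proof* The set $T(F(x))+E$ is closed and convex. By separation, it contains $T(F(x_0))+te$ if and only if $\psi_{x_0}+t\ge\psi_x$ on $E^+(e)$. Exactness gives (19). By Lemma 2.1(c), the relations $F(x)\precsim_DF(x_0)$ and $F(x)\precsim_{\operatorname{int}D}F(x_0)$ are then equivalent to the pointwise inequalities $\psi_x\le\psi_{x_0}$ and $\psi_x<\psi_{x_0}$. □

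**Remark 5.3** The mapping $x\mapsto\psi_x$ is the lower part of Jahn's vectorization [11] of $T\circ F$. The right side of (19) is the Gerstewitz functional of $\psi_x-\psi_{x_0}$ in the direction of the constant function $1$. Thus, for uniformly bounded compact values in finite dimensions, the scalar problems of [7, Corollary 4.4] are obtained by a transfer, a linear vectorization and a standard scalarization of vector optimization. This answers the closing question of [7] in that setting. Unlike the scheme in [6], the process is exact for all such problems, although the resulting vector problem is infinite-dimensional.

## 6 Conclusions

On the compact subsets of a solid compact region of $\mathbb R^m$, $m\ge2$, the Hamel–Löhne scalarization is the scalarization of a family of compact convex sets in $\mathbb R^{2m}$, and no smaller dimension has this property. The set orderings alone can be reproduced by convex sets in the plane. Theorem 3.2 gives the admissible exponents in every dimension, including the critical cases.

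A transfer makes the values of the objective mapping convex and preserves its Hausdorff continuity. It need not make the problem convex in the decision variable, and we make no claim about numerical efficiency. The lower bounds concern a single mapping defined on all of $\mathcal K(B)$. Smaller families, such as the sets with a bounded number of points, may need fewer objectives, and their least dimension remains to be determined.
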